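\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfeps}{\boldsymbol{\epsilon}}
\newcommand{\bfxi}{\boldsymbol{\xi}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Sharpness-Aware Minimization with Unbounded\\ Preconditioners: Convergence and Critical Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

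\begin{abstract}
Preconditioned sharpness-aware minimization (preSAM) is known to converge at rate $\cO(1/\sqrt{T})$ when the inverse of its constraint preconditioner is uniformly bounded. Its two main constraint-preconditioned instances, ASAM and FisherSAM, come with no such bound. This work extends the analysis to unbounded preconditioners. If the inverse grows like the $p$th power of the distance traveled and has tail index $\alpha$, then the rate is retained for radii below $T^{-\beta}$ and lost above it, where $\beta=p/4+\max\{1/4,1/\alpha-1/2\}$. In particular, ASAM converges with no assumption on its iterates, and FisherSAM converges in probability with no lower bound on its stochastic gradients. For both algorithms, $T^{-1/2}$ is proved to be the largest order of radius that retains the rate. At any fixed radius, ASAM can diverge exponentially on a smooth, lower-bounded loss in two dimensions.
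\end{abstract}

\section{Introduction}
Deep networks that fit the same training data can generalize very differently. Sharpness-aware minimization (SAM)~\cite{foret} steers training toward flat solutions by evaluating each gradient at an adversarial model within radius $\rho$ of the iterate. Several variants replace the ball by an ellipsoid. ASAM~\cite{kwon} scales its axes with the weights, and FisherSAM~\cite{kim} scales them inversely with the stochastic gradient.

Zhang, Li, and Giannakis~\cite{presam} brought these variants together as preconditioned (pre) SAM. Their main theorem gives the $\cO(1/\sqrt T)$ rate of stochastic gradient descent (SGD) when $\rho\propto1/\sqrt T$ and the axes of the ellipsoid are uniformly bounded multiples of $\rho$. As they point out, this requires assuming that ASAM does not diverge, and that every entry of FisherSAM's stochastic gradient stays away from zero. Whether either method converges without these assumptions was left open.

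Bounded perturbations are well understood. Treating the perturbation as a gradient bias~\cite{ajalloeian} gives an error of order $\rho^2$, which is unavoidable for SAM~\cite{si,adly}, and permits radii of order $T^{-1/4}$~\cite{andriushchenko}. Further analyses cover inexact gradients~\cite{khanh}, weaker noise conditions~\cite{oikonomou25}, and generalized smoothness~\cite{oikonomou26}. There, the length of the perturbation is controlled by a prescribed radius or by a multiple of the gradient norm, and neither holds for ASAM or FisherSAM. Riemannian SAM~\cite{yun} has FisherSAM as an instance, but places its assumptions on the manifold. Perturbations proportional to the weights also occur in model compression, where the analyses in~\cite{khaled,lin} use strong convexity or keep the size of the iterates in the bound. Sparse errors in the forward and backward passes are studied in~\cite{kong}.

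\begin{table}[t]
\caption{Critical radii for the $\cO(1/\sqrt T)$ rate}
\centering
\tabcolsep=0.12cm
\begin{tabular}{lcc}
\toprule
Inverse preconditioner & Covered by~\cite{presam} & Critical radius\\
\midrule
bounded & yes & $T^{-1/4}$ (known)\\
tail index $\alpha\ge4/3$ & no & $T^{-1/4}$\\
tail index $\alpha<4/3$ & no & $T^{1/2-1/\alpha}$\\
growth of order $p>0$ & no & $T^{-(1+p)/4}$\\
ASAM & if non-divergent & $T^{-1/2}$\\
FisherSAM under~\eqref{eq.small} & if grad. lower bounded & $T^{-1/2}$\\
\bottomrule
\end{tabular}
\label{tab.summary}
\end{table}

The present paper determines how large the radius can be when the preconditioner is unbounded; see Table~\ref{tab.summary}. It makes three contributions.
\begin{enumerate}[leftmargin=.3cm]
\item[\textbullet] The convergence theorem of~\cite{presam} is extended to random perturbations that may grow with the iterates. Their cost is governed by a moving average of their lengths, which can be far smaller than their root mean square.
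\item[\textbullet] The critical exponent of the radius is found for every growth order and tail index, with matching lower bounds.
\item[\textbullet] The extra assumption for ASAM is removed, and the one for FisherSAM is weakened to allow, e.g., Gaussian noise. Lower bounds for these two algorithms themselves show that the resulting radii cannot be enlarged.
\end{enumerate}

\textbf{Notation}. Vectors and matrices are set in bold, $[\bfx]_i$ is the $i$th entry of $\bfx$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $(s)_+=\max\{s,0\}$, and $\lesssim$ hides absolute constants.

\section{PreSAM Recap}
Given a loss $f:\real^d\to\real$, a deterministic $\bfx_0$, and a stepsize $\eta$, preSAM~\cite{presam} iterates for $t=0,\dots,T-1$
\begin{subequations}\label{eq.alg}
\begin{align}
\bfeps_t&=\rho\,\bfD_t^{-2}\bfC_t\bfg_t(\bfx_t)/\|\bfD_t^{-1}\bfC_t\bfg_t(\bfx_t)\|,\\
\bfx_{t+1}&=\bfx_t-\eta\,\bfg_t(\bfx_t+\bfeps_t).
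\end{align}
\end{subequations}
Here $\bfC_t$ and $\bfD_t$ are the objective and constraint preconditioners. Only the matrix $\bfD_t^{-1}$ enters~\eqref{eq.alg}, so we allow it to be singular, and set $\bfeps_t=\mathbf 0$ if the denominator vanishes. In all cases, $\|\bfeps_t\|\le\rho\|\bfD_t^{-1}\|$.

Let $\mathcal F_t$ be the history before iteration $t$, and $\E_t=\E[\,\cdot\,|\mathcal F_t]$. The stochastic gradient $\bfg_t(\cdot)$ is a copy of a random field $\bfg(\cdot)$, drawn independently of $\mathcal F_t$. The preconditioners are $\mathcal F_{t+1}$-measurable, so they may depend on $\bfg_t$. The three standing assumptions are those of~\cite{presam}.

\begin{assumption}\label{as.1}
The infimum $f^*$ of $f$ is finite, and $\Delta>0$ is an upper bound on $f(\bfx_0)-f^*$.
\end{assumption}
\begin{assumption}\label{as.2}
Every realization of $\bfg(\cdot)$ is $L$-Lipschitz.
\end{assumption}
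\begin{assumption}\label{as.3}
For every $\bfx$, one has $\E\bfg(\bfx)=\nabla f(\bfx)$ and $\E\|\bfg(\bfx)-\nabla f(\bfx)\|^2\le\sigma^2$.
\end{assumption}

It follows that $\nabla f$ is $L$-Lipschitz. The stationarity measure and the usual SGD bound are denoted by
\begin{align*}
G_T:=\frac1T\sum_{t<T}\|\nabla f(\bfx_t)\|^2,\qquad S_T:=\frac{\Delta}{\eta T}+L\eta\sigma^2.
\end{align*}
Let $\tilde G_T$ be the same average at the adversarial models $\bfx_t+\bfeps_t$. Smoothness gives
\begin{align}\label{eq.adv}
\tilde G_T\le2G_T+\frac{2L^2}{T}\sum_{t<T}\|\bfeps_t\|^2.
\end{align}

For $\eta=\eta_0/\sqrt T\le2/(3L)$, $\rho=\rho_0/\sqrt T$, and $\|\bfD_t^{-1}\|\le D_0$, \cite[Thm.~1]{presam} states that
\begin{align}\label{eq.old}
\E G_T=\cO\big(S_T+L\rho^2D_0^2/\eta\big),
\end{align}
along with the resulting bound~\eqref{eq.adv}. The standard argument for biased SGD~\cite{ajalloeian} sharpens this to
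\begin{align}\label{eq.biased}
\E G_T=\cO\Big(S_T+\frac{L^2}{T}\sum_{t<T}\E\|\bfeps_t\|^2\Big).
\end{align}
The last term involves the unknown size of the iterates for ASAM, and it can be infinite for FisherSAM.

\section{Unifying analysis with unbounded preconditioners}
We first give a nonasymptotic bound, and then use it to locate the critical radius. The Appendix contains the proofs.

\subsection{The effective radius}
Put $a:=\eta L\in(0,1]$. For a nonnegative sequence $\{r_t\}$, define its moving average and its \emph{effective radius} $R$ by
\begin{align}\label{eq.ema}
\bar r_0=0,\quad\bar r_{t+1}=(1-a)\bar r_t+ar_t,\quad R^2:=\frac1T\sum_{t<T}\bar r_t^2.
\end{align}
These quantities are used only in the analysis.

\begin{theorem}[Unified convergence]\label{thm.main}
Let As.~\ref{as.1}--\ref{as.3} hold and $\eta\le1/L$. Let $\lambda\ge0$ be a constant, and let $r_t\ge0$ be $\mathcal F_{t+1}$-measurable with
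\begin{align}\label{eq.env}
\|\bfeps_t\|\le r_t\big(1+\lambda\|\bfx_t-\bfx_0\|\big),\quad t<T.
\end{align}
i) If $\lambda=0$, then $\E G_T\le4S_T+16L^2\,\E R^2$.

\noindent ii) If $\lambda>0$, suppose that almost surely $\max_{t<T}\lambda\bar r_t\le1/2$ and $R\le R_0$, for a constant $0<R_0\le1/(2\lambda)$. Put $\gamma:=\eta LT\lambda R_0$ and $Y:=1+\lambda\max_{t<T}\|\bfx_t-\bfx_0\|$. Then, for an absolute constant $c_1$,
\begin{align*}
\E\big[G_T+L^2R_0^2Y^2\big]\le c_1e^{c_1\gamma}\big(S_T+L^2R_0^2\big).
\end{align*}
iii) For every deterministic positive sequence $\{r_t\}$, some noise-free run of preSAM on $f(x)=Lx^2/2$ has $|\epsilon_t|=r_t$ and $G_T\ge L^2R^2$.
\end{theorem}

Part i) places no condition on the preconditioners, since $r_t=\|\bfeps_t\|$ is always allowed. Convexity gives $R^2\le T^{-1}\sum_{t<T}r_t^2$, so~\eqref{eq.old} and~\eqref{eq.biased} both follow. The gain comes from rare long perturbations. A single one of length $r$ has $R^2\le ar^2/T$, whereas~\eqref{eq.biased} charges $r^2/T$, and $a$ is of order $1/\sqrt T$. By iii), $R$ is the correct measure for every deterministic sequence of lengths.

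Part ii) controls a feedback loop, in which distant iterates allow longer perturbations that push the iterates farther still. A bound on the iterates is now part of the conclusion.

\subsection{The critical radius}
A preconditioner may be unbounded because it grows along the trajectory, or because it has heavy tails. The next condition allows both.

\begin{assumption}\label{as.4}
There are $p\ge0$, $\alpha\in(0,\infty]$, and $D_0>0$ for which
\begin{align*}
\zeta_t:=\frac{\|\bfD_t^{-1}\|}{D_0(1+\|\bfx_t-\bfx_0\|)^p}
\end{align*}
satisfies $\Prob(\zeta_t>s\,|\,\mathcal F_t)\le s^{-\alpha}$ for all $s>1$ and $t<T$.
\end{assumption}

For $\alpha=\infty$ this means $\zeta_t\le1$, and the setting of~\cite{presam} is $(p,\alpha)=(0,\infty)$. Fix $\eta=\eta_0/\sqrt T$. A choice $\rho=\rho_T>0$ is called \emph{admissible} for a class of runs if
\begin{align}\label{eq.adm}
\lim_{K\to\infty}\limsup_{T\to\infty}\ \sup\ \Prob\big(G_T>K/\sqrt T\big)=0,
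\end{align}
where the supremum is over the class. In words, the rate of SGD holds in probability, uniformly.

\begin{theorem}[Critical radius]\label{thm.crit}
Consider all runs of preSAM that satisfy As.~\ref{as.1}--\ref{as.4} with given $\Delta,L,\sigma,D_0,p,\alpha$, and let
\begin{align*}
\beta:=\frac p4+\max\Big\{\frac14,\ \frac1\alpha-\frac12\Big\}.
\end{align*}
i) For $p\le1$, the radius is admissible if and only if $\rho=\cO(T^{-\beta})$. If also $\alpha=\infty$, such radii give $\E[G_T+\tilde G_T]=\cO(1/\sqrt T)$.

\noindent ii) For $p>1$, $\rho=\cO(T^{-\beta})$ is necessary for admissibility, and $\rho=o(T^{-\beta})$ is sufficient.
\end{theorem}

\textbf{Growth costs a factor $T^{-p/4}$.} A loss gap of $\Delta$ lets gradient descent travel a distance of order $\sqrt{\Delta\eta T}\propto T^{1/4}$. Below the critical radius, the feedback loop leaves this order unchanged.

\textbf{Heavy tails are free down to index $4/3$.} For $\alpha\ge4/3$, the critical radius is the same as for $\alpha=\infty$, although $\|\bfD_t^{-1}\|$ may have infinite variance. A statement in probability is needed here, because the example in the proof has $\E G_T=\infty$ whenever $\alpha\le2$ and $T\ge2$.

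The lower bounds above use the freedom to choose $\bfC_t$. Those in the next section hold for two existing algorithms, both with $\bfC_t=\bfI_d$.

\section{ASAM and FisherSAM}

\subsection{ASAM}
ASAM uses $\bfD_t^{-1}=\diag(|\bfx_t|)$, and thus satisfies As.~\ref{as.4} automatically with $(p,\alpha)=(1,\infty)$.

\begin{theorem}[ASAM]\label{thm.asam}
There are absolute constants $c_2,c_3>0$ such that the following hold for every $B>0$.

\noindent i) Under As.~\ref{as.1}--\ref{as.3}, if $\|\bfx_0\|_\infty\le B$, $\eta\le1/L$, and $\rho\le1/2$, then
\begin{align*}
\E[G_T+\tilde G_T]\le c_2e^{c_2\eta L\rho T}\big(S_T+L^2\rho^2B^2\big).
\end{align*}
ii) Let $\rho,L,\Delta>0$ and $\rho_*:=\min\{\rho,1\}$. There is a loss on $\real^2$ with $L$-Lipschitz gradient and the following property. Whenever $\eta L\max\{1,\rho\}\le1$, some $\bfx_0$ with $\|\bfx_0\|_\infty\le B$ satisfies As.~\ref{as.1}, and noise-free ASAM started there has
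\begin{align*}
\min\{G_T,\tilde G_T\}\ge c_3L\rho_*\Delta\,e^{c_3\eta L\rho_*T},\quad\forall T\ge1.
\end{align*}
On the same loss, any deterministic positive stepsizes with $\sum_t\eta_t=\infty$ give $f(\bfx_t)\to\infty$ from some such $\bfx_0$.
\end{theorem}

\textbf{Non-divergence need not be assumed.} With $\eta=\eta_0/\sqrt T$ and $\rho=\rho_0/\sqrt T$, the product $\eta L\rho T$ is the constant $L\eta_0\rho_0$. Hence both rates of~\cite{presam} hold for ASAM under As.~\ref{as.1}--\ref{as.3} alone. By ii), a bounded sequence of radii is admissible for ASAM only if $\rho=\cO(T^{-1/2})$, and the exponential dependence on $\eta L\rho T$ cannot be removed.

\textbf{A fixed radius has a linear cost.} Take $\eta$ to be the least of $1/L$, $\sqrt{\Delta/(L\sigma^2T)}$, and $1/(L\rho T)$. Then i) yields
\begin{align*}
\E G_T\lesssim\frac{L\Delta}{T}+\sigma\sqrt{\frac{L\Delta}{T}}+L\rho\Delta+L^2\rho^2B^2.
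\end{align*}
By ii), no constant stepsize $\eta\le1/L$ avoids the term $L\rho\Delta$. For small $\rho$, the worst-case error floor of tuned ASAM is therefore of order $\rho$, while that of SAM is of order $\rho^2$~\cite{si}.

\textbf{How ASAM diverges.} As in the sinusoidal example of Si and Yun~\cite{si}, the loss in ii) oscillates on the scale of the perturbation. The iterates move along a ray that has one ``lane'' on either side. The gradient on the ray always places the adversarial model in a lane that is currently descending, and each lane regains its height while the other is in use. ASAM thus sees a descent at every step as it moves outward, although the loss on the ray tends to infinity.

\subsection{FisherSAM}
In the form studied in~\cite{presam}, FisherSAM uses $\bfD_t=\diag(|\bfg_t(\bfx_t)|)$. We replace the lower bound on the stochastic gradient by the small-ball condition
\begin{align}\label{eq.small}
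\Prob\big(|[\bfg_t(\bfx_t)]_i|<u\,\big|\,\mathcal F_t\big)\le Mu,\quad\forall u>0,\ \forall i,t.
\end{align}
It holds if all entries have magnitude at least $1/M$. It also holds if every entry of the noise has a density bounded by $M/2$, in which case no positive lower bound need exist.

\begin{theorem}[FisherSAM]\label{thm.fisher}
Consider all runs of FisherSAM satisfying As.~\ref{as.1}--\ref{as.3} and~\eqref{eq.small} with given $\Delta,L,\sigma,M,d$. Every $\rho=\cO(T^{-1/2})$ is admissible.

Conversely, let $f(x)=Lx^2/2$, $x_0=0$, and $g_t(x)=Lx+\xi_t$, with $\xi_t$ uniform on $[-\sigma,\sigma]$ and $\sigma>0$. This instance satisfies~\eqref{eq.small} with $M=1/\sigma$. On it, only radii $\rho=\cO(T^{-1/2})$ are admissible, and $\E G_T=\infty$ for all $\rho>0$ and $T\ge2$.
\end{theorem}

The effective radius is essential for this result. With tail index one, $T^{-1}\sum_t\|\bfeps_t\|^2$ can be of order $\rho^2T$ with constant probability, so a bound of type~\eqref{eq.biased} would require $\rho=\cO(T^{-3/4})$.

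Some condition such as~\eqref{eq.small} is needed. Without noise, the same quadratic gives $x_1=(1-a)x_0-\eta\rho/x_0$, which is unbounded as $x_0\to0$. The implementation in~\cite{kim} regularizes the Fisher matrix. Adding a positive constant to the diagonal of $\bfD_t^2$ only reduces $\|\bfD_t^{-1}\|$, so the guarantee above also holds uniformly in that constant.

\section{Conclusions}
PreSAM retains the rate of SGD for preconditioners with polynomial growth and heavy tails, up to a critical radius that we identified. For ASAM and FisherSAM, this is exactly the $1/\sqrt T$ order used in~\cite{presam}. Our lower bounds are worst-case statements, and do not predict divergence on typical networks. We have not matched the constants in the exponents of Thm.~\ref{thm.asam}, nor treated the boundary $\rho=\Theta(T^{-\beta})$ for $p>1$.

\appendices
\section{Missing proofs}
The upper bounds use virtual iterates, as in the analysis of asynchronous and error-feedback methods~\cite{mania,karimireddy}. In our version, the accumulated error is damped at rate $a=\eta L$. Set $\bfw_0=\mathbf 0$ and
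\begin{align*}
\bfw_{t+1}&=(1-a)\bfw_t-\eta\big(\bfg_t(\bfx_t+\bfeps_t)-\bfg_t(\bfx_t)\big),\\
\bfz_t&=\bfx_t-\bfw_t.
\end{align*}
Both $\bfw_t$ and $\bfz_t$ are $\mathcal F_t$-measurable. Let $\bfm_t:=\nabla f(\bfx_t)-L\bfw_t$ and $\bfxi_t:=\bfg_t(\bfx_t)-\nabla f(\bfx_t)$. Then~\eqref{eq.alg} and As.~\ref{as.2} give
\begin{align}
\bfz_{t+1}&=\bfz_t-\eta(\bfm_t+\bfxi_t),\label{eq.z}\\
\|\bfw_{t+1}\|&\le(1-a)\|\bfw_t\|+a\|\bfeps_t\|.\label{eq.w}
\end{align}
Finally, $v_t:=\|\nabla f(\bfz_t)\|+2L\|\bfw_t\|$ bounds both $\|\bfm_t\|$ and $\|\nabla f(\bfx_t)\|$.

\subsection{Useful lemmas}

\begin{lemma}\label{lem.descent}
If $\eta\le1/L$, then
\begin{align*}
\E_tf(\bfz_{t+1})\le f(\bfz_t)-\frac\eta4v_t^2+4\eta L^2\|\bfw_t\|^2+\frac{L\eta^2\sigma^2}{2}.
\end{align*}
\end{lemma}
\begin{proof}
Smoothness, \eqref{eq.z}, and As.~\ref{as.3} imply
\begin{align*}
&\E_tf(\bfz_{t+1})-f(\bfz_t)-L\eta^2\sigma^2/2\\
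&\le-\eta\langle\nabla f(\bfz_t),\bfm_t\rangle+\frac{L\eta^2}{2}\|\bfm_t\|^2\\
&\overset{(a)}{\le}-\frac\eta2\|\nabla f(\bfz_t)\|^2+\frac\eta2\|\bfm_t-\nabla f(\bfz_t)\|^2\\
&\overset{(b)}{\le}-\frac\eta4v_t^2+4\eta L^2\|\bfw_t\|^2.
\end{align*}
Step $(a)$ uses $L\eta\le1$. Step $(b)$ uses $\|\bfm_t-\nabla f(\bfz_t)\|\le2L\|\bfw_t\|$ and $v_t^2\le2\|\nabla f(\bfz_t)\|^2+8L^2\|\bfw_t\|^2$.
\end{proof}

For a nonnegative sequence $r=(r_0,\dots,r_{T-1})$, extended by zeros, define
\begin{align*}
\Phi(r):=\frac1T\sum_{t<2T}\bar r_t^2.
\end{align*}
This is at least $R^2$, and is nondecreasing in each $r_t$.

\begin{lemma}\label{lem.tail}
Let As.~\ref{as.4} hold with $\alpha\le4/3$, and let $a=a_0/\sqrt T\le1$. For every $\delta\in(0,1)$ there is $K_0=K_0(\alpha,a_0,\delta)$ with
\begin{align*}
\Prob\big(\Phi(\zeta)>K_0T^{2/\alpha-3/2}\big)\le2\delta.
\end{align*}
\end{lemma}
\begin{proof}
Let $b=(T/\delta)^{1/\alpha}$ and $\zeta'_t=\min\{\zeta_t,b\}$. A union bound shows that $\zeta'=\zeta$ with probability at least $1-\delta$. Integrating the tail yields
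\begin{align*}
\E_t\zeta_t'&\le m_1:=1+\int_1^bs^{-\alpha}ds,\\
\E_t(\zeta_t')^2&\le\int_0^b2s^{1-\alpha}ds\le m_2:=3b^{2-\alpha}.
\end{align*}
Conditioning at the later index gives $\E\zeta'_j\zeta'_k\le m_1^2$ for $j\ne k$. The weights $a(1-a)^k$ of the moving average sum to at most $1$, and their squares sum to at most $a$. Hence $\E\Phi(\zeta')\le2(m_1^2+am_2)$.

We have $am_2=\cO(T^{2/\alpha-3/2})$. Moreover, $m_1=\cO(1)$ if $\alpha>1$, and $m_1\le1+b^{1-\alpha}\ln b$ if $\alpha\le1$. Since $\alpha\le4/3$, both cases give $m_1=\cO(T^{1/\alpha-3/4})$. Markov's inequality at level $\delta$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}
\begin{proof}
\emph{Part i).} By~\eqref{eq.w}, $\|\bfw_t\|\le\bar r_t$. We may assume $\E R^2<\infty$. Sum Lemma~\ref{lem.descent} over $t<T$, and use $\bfz_0=\bfx_0$ and $f(\bfz_T)\ge f^*$, to obtain
\begin{align*}
\frac\eta4\sum_{t<T}\E v_t^2\le\Delta+4\eta TL^2\E R^2+\frac{TL\eta^2\sigma^2}{2}.
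\end{align*}
Dividing by $\eta T/4$ gives the result.

\emph{Part ii).} Define the nondecreasing, $\mathcal F_t$-measurable quantities
\begin{gather*}
Y_t=1+\lambda\max_{s\le t}\|\bfx_s-\bfx_0\|,\qquad U_t=\eta\sum_{s<t}v_s,\\
N_t=\eta\max_{s\le t}\Big\|\sum_{k<s}\bfxi_k\Big\|.
\end{gather*}
Induction with~\eqref{eq.env} and~\eqref{eq.w} gives $\|\bfw_t\|\le\bar r_tY_t$. Together with~\eqref{eq.z}, this shows $\|\bfx_s-\bfx_0\|\le U_s+N_s+\bar r_sY_s$. Maximizing over $s\le t<T$ and using $\lambda\bar r_s\le1/2$, we get $Y_t\le1+\lambda(U_t+N_t)+Y_t/2$. Therefore
\begin{align}\label{eq.Y}
Y_t^2\le12\big(1+\lambda^2U_t^2+\lambda^2N_t^2\big),\quad t<T.
\end{align}
Let $q:=\gamma/T=a\lambda R_0\le a/2$. Doob's $L^2$ inequality gives $\E N_T^2\le4\eta^2T\sigma^2$, so
\begin{align}\label{eq.N}
L^2R_0^2\lambda^2\,\E N_T^2\le4q^2T\sigma^2\le2\gamma L\eta\sigma^2.
\end{align}

With $\kappa:=q/(16\eta)$, consider the potential
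\begin{align*}
V_t:=f(\bfz_t)-f^*+\frac\eta8\sum_{s<t}v_s^2+\kappa U_t^2.
\end{align*}
Young's inequality and $1+1/q\le2/q$ give $\kappa U_{t+1}^2\le(1+q)\kappa U_t^2+\eta v_t^2/8$. Combining this with Lemma~\ref{lem.descent},
\begin{align*}
\E_tV_{t+1}&\le V_t+q\kappa U_t^2+4\eta L^2\bar r_t^2Y_t^2+L\eta^2\sigma^2/2\\
&\le(1+q_t)V_t+e_t,
\end{align*}
where the second line uses~\eqref{eq.Y} and $\kappa U_t^2\le V_t$, with
\begin{align*}
q_t&:=q\big(1+768\,\bar r_t^2/R_0^2\big),\\
e_t&:=48\eta L^2\bar r_t^2(1+\lambda^2N_t^2)+L\eta^2\sigma^2/2.
\end{align*}

We now discount as in~\cite{robbins}. The product $\Pi_{t+1}=\prod_{s\le t}(1+q_s)$, with $\Pi_0=1$, is $\mathcal F_t$-measurable and at least $1$. Thus $\E_t[V_{t+1}/\Pi_{t+1}]\le V_t/\Pi_t+e_t$. Since $R\le R_0$, we also have $\Pi_T\le e^{769\gamma}$. Summing over $t$ and applying~\eqref{eq.N},
\begin{align*}
\frac{\E V_T}{\eta T}&\le\frac{e^{769\gamma}}{\eta T}\Big(\Delta+\E\sum_{t<T}e_t\Big)\\
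&\le e^{769\gamma}\big((1+96\gamma)S_T+48L^2R_0^2\big).
\end{align*}
Finally, $G_T\le8V_T/(\eta T)$ and $L^2R_0^2\lambda^2U_T^2\le16\gamma V_T/(\eta T)$. As $Y=Y_{T-1}$, inequality~\eqref{eq.Y} yields
\begin{align*}
G_T+L^2R_0^2Y^2\le{}&(8+192\gamma)\frac{V_T}{\eta T}\\
&+12L^2R_0^2(1+\lambda^2N_T^2).
\end{align*}
Take expectations, use~\eqref{eq.N} again, and absorb the polynomial factors in $\gamma$ into the exponential.

\emph{Part iii).} Choose $x_0=\sqrt{2\Delta/L}$, $C_t=-1$, and $D_t^{-1}=r_t/\rho$. If $x_t>0$, then $\epsilon_t=-r_t$ and $x_{t+1}=(1-a)x_t+ar_t>0$. By induction $x_t\ge\bar r_t$, and hence $G_T\ge L^2R^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.crit}}
\begin{proof}
Write $a_0=L\eta_0$ and $X_t=\|\bfx_t-\bfx_0\|$. Constants in this proof do not depend on $T$ or on the run, and $T$ is taken large.

\emph{Sufficiency.} Replacing $\alpha$ by $\min\{\alpha,4/3\}$ preserves As.~\ref{as.4} and $\beta$. We may thus assume $\alpha\le4/3$, so that $\beta=p/4+1/\alpha-1/2$. Under either hypothesis on $\rho$, there are numbers $1\le J_T\to\infty$ and a constant $\rho_0$ with $\rho T^\beta J_T^{(p-1)_+}\le\rho_0$. Set $\lambda=T^{-1/4}$ and
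\begin{align*}
r_t:=\rho D_0T^{p/4}J_T^{(p-1)_+}\zeta_t\le\rho_0D_0T^{1/2-1/\alpha}\zeta_t.
\end{align*}
Because $(1+X_t)^p\le T^{p/4}(1+\lambda X_t)^p$, condition~\eqref{eq.env} holds at every $t$ with $1+\lambda X_t\le J_T$. Fix $\delta\in(0,1)$. Lemma~\ref{lem.tail} provides $K_1>0$ such that
\begin{align*}
\Prob\big(\Phi(r)>R_0^2\big)\le2\delta,\qquad R_0:=K_1T^{-1/4}.
\end{align*}

Let $\tau$ be the first $t<T$ at which
\begin{align*}
1+\lambda X_t>J_T\quad\text{or}\quad\Phi(r_0,\dots,r_t,0,\dots,0)>R_0^2,
\end{align*}
and let $\tau=T$ if there is none. Then $\{t<\tau\}\in\mathcal F_{t+1}$. Consider a second run, marked by primes, that uses the same $\bfg_t$ but sets $\bfC_t=\mathbf 0$ for $t\ge\tau$. It has $\bfx'_t=\bfx_t$ for $t\le\tau$. It satisfies~\eqref{eq.env} with $r_t'=r_t\mathbf 1\{t<\tau\}$, and $\Phi(r')\le R_0^2$ always holds.

Since $\bar r'_{t+k}\ge(1-a)^k\bar r'_t$, we have for $t<T$
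\begin{align*}
(\lambda\bar r'_t)^2\sum_{k<T}(1-a)^{2k}\le\lambda^2T\Phi(r')\le K_1^2.
\end{align*}
The sum tends to infinity, so $\lambda\bar r_t'\le1/2$ for large $T$. Also $\lambda R_0\to0$ and $\gamma=a_0K_1$. Thm.~\ref{thm.main}\,ii) then gives a constant $K_2$ with $\E G_T'\le K_2/\sqrt T$ and $\E(Y')^2\le K_2$.

If $\tau<T$, then $\Phi(r)>R_0^2$ or $Y'>J_T$. Otherwise $G_T=G_T'$. It follows that
\begin{align*}
\Prob\big(G_T>K/\sqrt T\big)\le2\delta+K_2/J_T^2+K_2/K.
\end{align*}
Letting $T\to\infty$, then $K\to\infty$, and then $\delta\to0$ proves~\eqref{eq.adm}.

If As.~\ref{as.4} holds with $\alpha=\infty$ and $p\le1$, no stopping is needed. Condition~\eqref{eq.env} holds with $\lambda=T^{-1/4}$ and $r_t=R_0=\rho_0D_0T^{-1/4}$. Thm.~\ref{thm.main}\,ii) and~\eqref{eq.adv}, with $\|\bfeps_t\|\le R_0Y$, give the bound in expectation.

\emph{Necessity.} We use two coordinates and no gradient noise. The first carries a Huber function, the familiar worst case for gradient descent~\cite{drori}. Put $v=\sqrt{\Delta/(2\eta T+2/L)}$, $\ell=v(\eta T+1/L)$, and
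\begin{align*}
f(\bfx)=\int_{[\bfx]_1}^\infty\min\{v,L(\ell-s)_+\}\,ds+\frac L2[\bfx]_2^2.
\end{align*}
This loss is nonnegative with $L$-Lipschitz gradient. At $\bfx_0=(0,\sqrt{\Delta/L})$, its value is at most $v\ell+\Delta/2=\Delta$.

Draw independent $\zeta_t\ge1$ with $\Prob(\zeta_t>s)=s^{-\alpha}$ for $s>1$, and let
\begin{align*}
\bfC_t=\diag(0,-1),\qquad\bfD_t^{-1}=D_0\zeta_t(1+X_t)^p\,\bfI_2.
\end{align*}
Write $r_t=\rho\|\bfD_t^{-1}\|$. As in Thm.~\ref{thm.main}\,iii), $\bfeps_t=(0,-r_t)$ and $[\bfx_t]_2\ge\bar r_t$, so $G_T\ge L^2R^2$. The first coordinate equals $\eta vt$ for $t\le T$. Hence $X_t=\Omega(T^{1/4})$ for $t\ge T/4$, and there is $c>0$ with
\begin{align*}
r_t\ge c\rho T^{p/4}\zeta_t,\qquad T/4\le t<T.
\end{align*}

If $\alpha\ge4/3$, use $\zeta_t\ge1$ and $(1-a)^{T/4}\to0$ to get $\bar r_t\ge c\rho T^{p/4}/2$ for $t\ge T/2$. This gives $G_T=\Omega(\rho^2T^{p/2})$.

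If $\alpha<4/3$, some $t\in[T/4,T/2]$ has $\zeta_t>T^{1/\alpha}$ with probability tending to $1-e^{-1/4}>1/5$. For that $t$, summing the squares of $\bar r_{t+1+k}\ge a(1-a)^kr_t$ over $k\le T/4$ gives
\begin{align*}
G_T=\Omega(ar_t^2/T)=\Omega\big(\rho^2T^{p/2+2/\alpha-3/2}\big).
\end{align*}

In both cases, $\sqrt T\,G_T=\Omega((\rho T^\beta)^2)$ with probability at least $1/5$. Thus~\eqref{eq.adm} fails if $\rho T^\beta$ is unbounded. Lastly, $[\bfx_1]_2\ge a\rho D_0\zeta_0$ shows that $\E G_T=\infty$ for $\alpha\le2$ and $T\ge2$.
\end{proof}

\section{Proof of Theorem~\ref{thm.asam}}
For part i), note that $\|\bfeps_t\|\le\rho\|\bfx_t\|_\infty\le\rho(B+\|\bfx_t-\bfx_0\|)$. Thm.~\ref{thm.main}\,ii) applies with $r_t=R_0=\rho B$ and $\lambda=1/B$, for which $\gamma=\eta L\rho T$. Since $\|\bfeps_t\|\le R_0Y$, the claim follows from~\eqref{eq.adv}. The rest of this section proves part ii).

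\subsection{Construction of the loss}
Define the parameters
\begin{align*}
\varrho=\frac{\rho}{\sqrt2},\quad\nu=\min\Big\{\varrho,\frac12\Big\},\quad k=1+\frac{2\nu\varrho}{\sqrt{1+4\nu^2}}.
\end{align*}
Then $\nu\ge\rho_*/2$ and $1\le k\le1+\rho/2$. Fix three smooth cutoffs $\real\to[0,1]$, independent of all parameters:
\begin{itemize}[leftmargin=.4cm]
\item $\chi$ equals $1$ near $0$, and is supported in $[-1/4,1/4]$;
\item $\psi$ equals $1$ on $[1/2,2]$, and is supported in $[1/4,3]$;
\item $\phi$ equals $1$ on $[0,\pi]$, and is supported in $(-1,4)$.
\end{itemize}
Let $A$ be the $2\pi$-periodic function given on $[-1,2\pi-1]$ by
\begin{align*}
A(\theta)=\phi(\theta)\int_0^{4-\theta}e^{2\nu j}dj.
\end{align*}
It is smooth and nonnegative, and $|A|,|A'|,|A''|\lesssim1$ because $\nu\le1/2$. Differentiation shows that
\begin{align}\label{eq.A}
A'+2\nu A=-1\quad\text{on }(0,\pi).
\end{align}

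For $(s,y)\in\real^2$ with $s>0$, put $\theta(s)=(\ln s)/\nu$ and $u=y/(\nu s)$. Let $\Sigma(\theta)=\sin\theta\,|\sin\theta|$ for $\theta\ge0$, and $\Sigma(\theta)=0$ otherwise. This function has a bounded, Lipschitz derivative. Define
\begin{align*}
Q(s)=\nu s\,\Sigma(\theta(s)),\qquad P(s)=2\nu\int_1^s|Q(j)|\,dj,
\end{align*}
both of which vanish for $s\le1$. The normalized loss is $h=h_1+h_2+h_3$, where
\begin{align*}
h_1&=\int_s^\infty\min\{\nu,(1-j)_+\}\,dj,\\
h_2&=\chi(u)\big(P(s)+yQ(s)\big),\\
h_3&=\nu^2s^2\big[\psi(u)A(\theta(s/k))+\psi(-u)A(\theta(s/k)-\pi)\big].
\end{align*}
For $s\le0$ we keep the formula for $h_1$ and set $h_2=h_3=0$. The term $h_1$ moves the iterates away from the origin, $h_3$ forms the two lanes, and $h_2$ selects a lane.

\begin{lemma}\label{lem.h}
The gradient of $h$ is $\Lambda$-Lipschitz for an absolute constant $\Lambda\ge2$. Moreover, $h\ge-\nu^2$, and $h(s,0)\ge\nu^2(s^2-3)/4$ for $s\ge1$.
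\end{lemma}
\begin{proof}
Say that a function on $\{s>0\}$ has degree $m$ if its gradient is locally Lipschitz and, on the cone $|y|\le3\nu s$, its derivatives of order $i=0,1,2$ are $\lesssim(\nu s)^{m-i}$ in magnitude almost everywhere. Degrees add under multiplication.

On the cone, the first derivatives of $u$ and $\theta$ are $\lesssim(\nu s)^{-1}$, and their second derivatives are $\lesssim(\nu s)^{-2}$. Also, $\theta(s/k)$ differs from $\theta(s)$ by a constant. Hence all factors involving $\chi,\psi,\Sigma,A$ have degree $0$. The functions $y$, $\nu s$, and $Q$ have degree $1$. The function $P$ has degree $2$, because $0\le P\le\nu^2s^2$ and $P'=2\nu|Q|$.

So $h_2$ and $h_3$ have degree $2$, and they vanish outside the cone. Their gradients are therefore locally Lipschitz away from the origin, with Hessians $\lesssim1$ almost everywhere. The bounds for $i=0,1$ show that they are continuously differentiable at the origin, with zero gradient. Since $\nabla h_1$ is $1$-Lipschitz, the first claim follows.

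For $s\ge1$ we have $h(s,0)=P(s)$, and
\begin{align*}
P(s)&=\nu^2\int_1^sj\big(1-\cos2\theta(j)\big)dj\\
&=\nu^2\Big[\frac{s^2-1}{2}-\mathrm{Re}\,\frac{s^{2+2\mathrm i/\nu}-1}{2+2\mathrm i/\nu}\Big]\\
&\ge\nu^2\Big[\frac{s^2-1}{2}-\frac{\nu(s^2+1)}{2}\Big]\ge\frac{\nu^2(s^2-3)}{4}.
\end{align*}
Where $\chi(u)\ne0$, one has $|yQ(s)|\le\nu^2s^2/4$. Thus $h_2\ge-3\nu^2/4$, while $h_1,h_3\ge0$.
\end{proof}

With $\ell^2=\Lambda\Delta/(2L\nu)$, the loss in the theorem is
\begin{align*}
f(\bfx)=\frac{L\ell^2}{\Lambda}\,h\Big(\frac{[\bfx]_1+[\bfx]_2}{\sqrt2\,\ell},\frac{[\bfx]_1-[\bfx]_2}{\sqrt2\,\ell}\Big).
\end{align*}
Its gradient is $L$-Lipschitz, and
\begin{align}\label{eq.scale}
\|\nabla f\|^2=\frac{L\Delta}{2\Lambda\nu}\|\nabla h\|^2.
\end{align}
We start at $(s,y)=(s_0,0)$ with $0<s_0\le\min\{1/4,B/\ell\}$. Then $\|\bfx_0\|_\infty\le B$, and As.~\ref{as.1} holds because $h(s_0,0)-\inf h\le\nu+\nu^2\le2\nu$.

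\subsection{The trajectory}
On the ray $\{y=0,s>0\}$ both entries of $\bfx$ equal $\ell s/\sqrt2$, so $\bfD_t^{-1}=(\ell s/\sqrt2)\bfI_2$. In the coordinates $(s,y)$, ASAM therefore perturbs by $\varrho s\nabla h/\|\nabla h\|$ and descends on $h$ with stepsize $\mu=\eta L/\Lambda$. Let $Z=\{e^{j\pi\nu}:j=0,1,\dots\}$.

\begin{lemma}\label{lem.traj}
For $s>0$ outside $Z$, the gradient of $h$ at the adversarial model of $(s,0)$ is $(-\nu,0)$ if $s<1$, and $(-\nu ks,0)$ if $s>1$.
\end{lemma}
\begin{proof}
If $s<1$, then $\nabla h(s,0)$ is a negative multiple of $(1,0)$. The adversarial model is $((1-\varrho)s,0)$, whose first coordinate is below $1-\nu$. There $\nabla h_1=(-\nu,0)$ and $\nabla h_2=\nabla h_3=\mathbf 0$.

If $s>1$, then $\nabla h(s,0)=(2\nu|Q(s)|,Q(s))$ with $Q(s)\ne0$. The adversarial model is $(ks,\pm\varrho s/\sqrt{1+4\nu^2})$, with the sign of $\sin\theta(s)$. At this point,
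\begin{align*}
|u|=\frac{\varrho}{\nu\big(\sqrt{1+4\nu^2}+2\nu\varrho\big)}.
\end{align*}
This equals $1/(\sqrt{1+4\nu^2}+2\nu^2)$ if $\varrho\le1/2$, and $2\varrho/(\sqrt2+\varrho)$ otherwise. In both cases $1/2<|u|<2$. Near this point, therefore, $h_1=h_2=0$, one cutoff in $h_3$ equals $1$, and the other equals $0$. The derivative in $y$ vanishes. The derivative in the first coordinate is
\begin{align*}
\nu ks\,(A'+2\nu A)(\vartheta),
\end{align*}
where $\vartheta=\theta(s)$ if $\sin\theta(s)>0$, and $\vartheta=\theta(s)-\pi$ otherwise. Either way $\vartheta\in(0,\pi)$ modulo $2\pi$, and~\eqref{eq.A} applies.
\end{proof}

With $\delta:=\mu\nu$, the iterates thus remain on the ray and obey
\begin{align}\label{eq.rec}
s_{t+1}=\begin{cases}s_t+\delta,&s_t<1,\\(1+k\delta)s_t,&s_t>1,\end{cases}
\end{align}
until they hit $Z$. Each point has at most two preimages under~\eqref{eq.rec}, so only countably many $s_0$ ever hit $Z$. We choose any other $s_0$ in the allowed interval.

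The same argument applies to varying stepsizes, with $\delta_t=\eta_tL\nu/\Lambda$. Since $s_{t+1}\ge s_t+\delta_t$, the condition $\sum_t\eta_t=\infty$ forces $s_t\to\infty$. Lemma~\ref{lem.h} then gives $f(\bfx_t)\to\infty$.

\subsection{The lower bound}
Now let $\eta$ be constant with $\eta L\max\{1,\rho\}\le1$, so that $\delta\le1/4$ and $k\mu\le3/4$. Let $H_t$ be the smaller of the two values of $\|\nabla h\|^2$ at the $t$th iterate and at its adversarial model. By Lemma~\ref{lem.traj} and the formula for $\nabla h(s,0)$,
\begin{align*}
H_t&=\nu^2&&\text{if }s_t\le1/2,\\
H_t&\ge\nu^2s_t^2\sin^4\theta(s_t)&&\text{if }s_t>1.
\end{align*}

Suppose first that $\delta T\le16$. Every $t\le1/(4\delta)$ has $s_t\le1/2$, and these indices make up at least $1/64$ of all $t<T$. Hence $T^{-1}\sum_{t<T}H_t\ge\nu^2/64$.

Suppose next that $\delta T>16$, so $T>64$. Then $s_t>1$ from time $\lceil1/\delta\rceil\le T/8$ onward. The $n\ge T/2$ indices $\lfloor T/2\rfloor\le t<T$ therefore satisfy
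\begin{align*}
s_t^2\ge(1+\delta)^{T/2}\ge e^{\delta T/4}.
\end{align*}
Along them, $\theta(s_t)$ is an arithmetic progression with increment $\omega=\nu^{-1}\ln(1+k\delta)\in[\delta,3/4]$. Summing a geometric series over these indices gives
\begin{align*}
\Big|\sum_t\cos2\theta(s_t)\Big|\le\frac1{\sin\omega}\le\frac2\delta\le\frac n4.
\end{align*}
Thus $\sum_t\sin^2\theta(s_t)\ge n/4$, and Cauchy--Schwarz gives $\sum_t\sin^4\theta(s_t)\ge n/16\ge T/32$.

In both cases $T^{-1}\sum_{t<T}H_t\ge\nu^2e^{\delta T/4-4}/64$. By~\eqref{eq.scale},
\begin{align*}
\min\{G_T,\tilde G_T\}\ge\frac{L\nu\Delta}{128e^4\Lambda}\exp\Big(\frac{\eta L\nu T}{4\Lambda}\Big).
\end{align*}
Since $\nu\ge\rho_*/2$, part ii) follows.\hfill$\square$

\section{Proof of Theorem~\ref{thm.fisher}}
\emph{Sufficiency.} By~\eqref{eq.small} and a union bound over the entries, $\Prob(\|\bfD_t^{-1}\|>dMs\,|\,\mathcal F_t)\le1/s$. Hence As.~\ref{as.4} holds with $p=0$, $\alpha=1$, and $D_0=dM$. Thm.~\ref{thm.crit} applies with $\beta=1/2$.

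\emph{Necessity.} On the stated instance, write $y_t=Lx_t=f'(x_t)$. Then $\epsilon_t=\rho/(y_t+\xi_t)$, and
\begin{align}\label{eq.fisher}
y_{t+1}=(1-a)y_t-a\xi_t-\frac{aL\rho}{y_t+\xi_t}.
\end{align}
Since $y_1=-a(\xi_0+L\rho/\xi_0)$ has infinite second moment, $\E G_T=\infty$ for $T\ge2$.

Suppose that $\rho\sqrt T\to\infty$ along a subsequence, and take $T$ large in it. Put
\begin{align*}
J=aL\rho T/\sigma,\qquad b=2\max\{\sigma,\sqrt{L\rho}\}.
\end{align*}
As $a=L\eta_0/\sqrt T$, both $J$ and $J/b$ tend to infinity.

Call $t$ \emph{calm} if $|y_t|\le\sigma/2$, and call a calm $t$ a \emph{hit} if $|y_t+\xi_t|\le\sigma/T$. Given $\mathcal F_t$, a calm time is a hit with probability exactly $1/T$. Let $n=\lfloor T/4\rfloor$. By successive conditioning, the event that there are at least $n$ calm times and none of the first $n$ is a hit has probability at most $(1-1/T)^n\to e^{-1/4}$. With probability at least $1/5$, one of the following two cases therefore occurs.

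In the first case, fewer than $n$ of the times $t<2n$ are calm. Then $G_T\ge n\sigma^2/(4T)$, which is bounded away from zero.

In the second case, some $t<2n$ is a hit, and~\eqref{eq.fisher} gives $|y_{t+1}|\ge J-\sigma\ge J/2$. Whenever $|y_s|\ge b$, we have $|y_s+\xi_s|\ge|y_s|/2$, and so
\begin{align*}
|y_{s+1}|\ge(1-a)|y_s|-a\sigma-\frac{2aL\rho}{|y_s|}\ge(1-2a)|y_s|.
\end{align*}
Induction yields $|y_{t+1+j}|\ge(1-2a)^jJ/2\ge J/4\ge b$ for $0\le j\le1/(4a)$. All these indices are below $T$, whence
\begin{align*}
\sqrt T\,G_T\ge\frac{J^2}{64a\sqrt T}=\frac{J^2}{64L\eta_0}.
\end{align*}
In either case $\sqrt T\,G_T$ exceeds a deterministic quantity that tends to infinity, so~\eqref{eq.adm} fails.\hfill$\square$

\end{document}
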